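\documentclass[letterpaper, 9 pt, journal, twoside]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{invariant}{\bf Invariant}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Capture Time of a Differential Drive Robot in Convex and Simply Connected Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a Differential Drive Robot (DDR) that tries to collide with an equally fast omnidirectional evader. The players are unit disks and move in turns. Let $D$ and $A$ be the shortest-path diameter and the area of the space in which their centers move. Ruiz and Isler proved that $O(D^2)$ steps suffice in convex environments, and conjectured that the DDR also wins in simply connected ones. We show that in every convex environment with $D\ge3$, for a fixed wheel separation, the optimal capture time from the worst initial positions is $\Theta(D+A^{2/3})$. We also prove the conjecture for all environments bounded by a Jordan curve. There, $O(D^{4/3})$ steps suffice, and the exponent $4/3$ cannot be lowered.
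\end{abstract}

\begin{IEEEkeywords}
Pursuit-Evasion, Lion and Man, Nonholonomic Motion Planning.
\end{IEEEkeywords}

\section{INTRODUCTION}

We study how much time a pursuer loses by having to steer. In the lion-and-man game, two equally fast omnidirectional players move in a circular arena \cite{LITTLEWOOD}. If the arena has diameter $D$, the lion can come within a fixed distance of the man in time $O(D\log D)$ \cite{ALONSO}. A Differential Drive Robot (DDR) is a weaker lion, because it must slow down whenever it turns.

Ruiz and Isler \cite{RUIZ-ISLER} introduced the version of the game in which the lion is a DDR and the players are unit disks. Their main theorem gives capture in $O(D^2)$ steps in any convex environment. They asked whether this can be improved, pointing to the bound of \cite{ALONSO}, and they conjectured that the DDR wins in every simply connected environment.

In this paper we answer both questions in their model. Let $Q$ be the set of positions that the centers of the players can reach, which we assume is the same for both. Let $D$ be its shortest-path diameter and $A$ its area.
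\begin{itemize}
\item If the environment is bounded by a Jordan curve, for example a simple polygon, the DDR wins in $O(D^{4/3})$ steps (Theorem~\ref{tm:simple}).
\item If $Q$ is convex, it wins in $O(D+A^{2/3})$ steps (Theorem~\ref{tm:convex}).
\item In every convex $Q$ with $D\ge3$, there are initial positions from which the evader survives for $\Omega(D+A^{2/3})$ steps. The constant depends only on the wheel separation (Theorem~\ref{tm:lower}).
\end{itemize}
Thus the worst-case capture time of each convex environment is determined up to a constant factor. In a disk it is $\Theta(D^{4/3})$, so a DDR is polynomially slower than an omnidirectional lion.

The exponent has a short informal explanation. Our DDR tries to stay between a fixed point and the evader. It drives almost perpendicularly to the path joining them, turned toward the evader by a small angle $\eps$, and so gains ground at rate $\eps$. This gives an evader at distance $h$ a lead of about $\eps h$. The lead is harmless when $h$ is small compared with $1/\eps$. When $h$ is large compared with $D\eps^2$, the DDR recovers it by having the inside track. The two ranges meet at $\eps\approx D^{-1/3}$.

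\subsection{Related Work}

Staying between a center and the evader is the classical lion strategy \cite{LITTLEWOOD,SGALL}. Isler et al.\ \cite{ISLER} adapted it to simple polygons, and Casini et al.\ \cite{CASINI} studied how to update the center in convex polygons. Alexander et al.\ \cite{ALEXANDER} brought CAT(0) geometry to pursuit problems. Beveridge and Cai \cite{BEVERIDGE} showed that the lion strategy reaches the evader's exact position within $D^2$ turns in compact CAT(0) spaces. All of these pursuers are omnidirectional. Pursuers with steering constraints and a speed advantage are treated in \cite{RUIZ-13,PATRA}. For an equally fast DDR in a bounded environment, we know of no bound better than that of \cite{RUIZ-ISLER}.

Besides the lion strategy, we borrow two devices from \cite{RUIZ-ISLER}: a zig-zag that moves the DDR sideways, and, in the convex case, the start on a longest chord. The straight runs in our evasion strategy go back to Besicovitch (see \cite{LITTLEWOOD}). Against an omnidirectional lion in a disk, \cite{ALONSO} gives a lower bound of $\Omega(D\sqrt{\log D})$. Our bound is larger because an evader can win distance back from a DDR between runs.

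\section{PROBLEM FORMULATION}

The environment $W\subset\mathbb{R}^2$ is the compact region bounded by a Jordan curve. The DDR and the evader are unit disks contained in $W$, with centers $p$ and $e$ and maximum speed one. A \emph{step} consists of a turn of the evader followed by a turn of the DDR, each of unit duration. The players observe each other throughout. Capture occurs as soon as $|p-e|\le2$. We assume that a unit disk can be moved inside $W$, along a path of finite length, from one initial position to the other.

The \emph{capture time} of an environment is the least number of steps within which the DDR can force capture from all such initial configurations.

\section{PRELIMINARIES}

This section collects the facts about the DDR and the playing space that the strategies use. We write $a^\perp$ for the vector $a$ rotated by $\pi/2$.

\subsection{Model}

As in \cite{RUIZ-ISLER}, the DDR moves along its heading with signed speed $v$ and turns with angular velocity $\omega$, subject to
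\begin{equation}
\label{eq:model}
|v|+R|\omega|\le1 .
\end{equation}
Here $R\in(0,1]$ is the distance from its center to each wheel. Since the DDR can reverse, we regard its heading as a line. Our capture strategies satisfy $|v|+|\omega|\le1$, so they work for every $R$. They rotate in place at unit rate, drive straight at unit speed, and follow curves of curvature at most one at speed $1/2$.

We describe these strategies in the \emph{simultaneous game}. There the evader follows an arbitrary path $e(t)$ of speed at most one, and the motion of the DDR up to time $t$ depends only on that path up to time $t$.

\begin{lemma}
\label{lm:turns}
If the DDR can force $|p-e|<3/2$ by time $T$ in the simultaneous game, then it can force capture within $T+1$ steps.
\end{lemma}
\begin{IEEEproof}
In its turn number $k+1$, the DDR has seen $e(t)$ for $t\le k+1$, and it executes its simultaneous response for $t\in[k,k+1]$. Suppose $|p(t)-e(t)|<3/2$ for such a $t$. If $t\le k+1/2$, then $|p(k)-e(t)|<2$ and capture occurs in the evader's turn. Otherwise $|p(t)-e(k+1)|<2$ and it occurs in the DDR's turn.
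\end{IEEEproof}

\subsection{Playing space}

Let $X$ be the closure of $\mathbb{R}^2\setminus W$, and let $F$ be the compact set of points at distance at least one from $X$. The \emph{playing space} $Q$ consists of the points joined to the initial positions by paths of finite length in $F$. By the Arzel\`a--Ascoli theorem, any $x,y\in Q$ are joined by a shortest path. We denote its length by $d(x,y)$ and the supremum of these lengths by $D$.

If $W$ is a polygon, shortest paths consist of segments and unit circular arcs. The same curvature bound holds in general.

\begin{lemma}
\label{lm:curvature}
A shortest path $\gamma$, parametrized by length, is differentiable, and $|\gamma'(s)-\gamma'(t)|\le|s-t|$.
\end{lemma}
\begin{IEEEproof}
We claim that a subpath of length at most $1/4$ with both ends in a closed unit disk stays in that disk. Otherwise some piece $\sigma$ of it joins two points $a,b$ of the bounding circle through the exterior. Let $c$ be the center. Radial projection onto the circle strictly shortens $\sigma$, and the image contains the short arc $ab$. This arc is therefore not in $F$, so it comes within distance less than one of some $w\in X$.

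The point $x$ of the arc nearest to $w$ is neither $a$ nor $b$, so it lies on the ray from $c$ through $w$. The point $w$ is not on the segment $(c,x]$, since all points of that segment are at distance less than one from $a$. Hence $w$ lies beyond $x$, and $|w-x|\ge|w-a|-|a-x|\ge3/4$. Thus $\sigma$ meets the segment $[x,w]$, which is disjoint from $F$. This proves the claim.

Now inscribe a polygon in $\gamma$ with parameter spacing $\tau\le1/8$. By the claim, each inner vertex lies in both unit disks whose circles pass through its two neighbors. By the inscribed angle theorem, the polygon turns there by at most $\arcsin\tau$. Its unit directions at parameters $s$ and $t$ thus differ by at most $(|s-t|/\tau+1)\arcsin\tau$. Along a sequence $\tau\to0$, they converge uniformly to a $1$-Lipschitz function. The speeds of the polygons are at most one and their lengths tend to that of $\gamma$, so the speeds tend to one in $L^1$. The limit function is therefore $\gamma'$.
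\end{IEEEproof}

\begin{lemma}
\label{lm:normal}
Let $0<s\le1/9$, $q\in Q$, $w\in X$ and $|w-q|\le1+s^2$. If a shortest path of length at least $s$ leaves $q$ with unit tangent $a$, then $a\cdot(w-q)\le3s$. If the path also extends backward from $q$ for length $s$, then $w$ is within $4s$ of $q+a^\perp$ or of $q-a^\perp$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lm:curvature}, $q+sa$ is within $s^2/2$ of the path, so $|q+sa-w|\ge1-s^2/2$. Squaring gives
\[
1-s^2\le(1+s^2)^2-2s\,a\cdot(w-q)+s^2,
\]
and the first claim follows. In the second case $|a\cdot(w-q)|\le3s$. Hence $|a^\perp\cdot(w-q)|$ lies between $1-9s^2$ and $1+s^2$, and $3s+9s^2\le4s$.
\end{IEEEproof}

\begin{definition}[Apparent position]
For $p,x\in Q$, let $Z_p(x)\in\mathbb{R}^2$ be the vector of length $d(p,x)$ that points in the initial direction of the shortest path from $p$ to $x$.
\end{definition}

If $Q$ is convex, then $Z_p(x)=x-p$. For the general case we use the following theorem \cite{RICKS,LYTCHAK}: a closed, simply connected subset of the plane, in which any two points are joined by a path of finite length, is CAT(0) in its shortest-path metric. In a CAT(0) space, any two shortest paths $c_1,c_2$, parametrized on $[0,1]$ at constant speed, make $d(c_1(\tau),c_2(\tau))$ a convex function of $\tau$ \cite[II.2.2]{BRIDSON}. In particular, shortest paths are unique.

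\begin{lemma}
\label{lm:log}
The diameter $D$ is finite, and $Z_p(x)$ is well defined and continuous in $(p,x)$ with respect to $d$. Moreover,
\begin{equation}
\label{eq:lip}
|Z_p(x)-Z_p(y)|\le d(x,y).
\end{equation}
If $n$ is a unit vector, $t\ge0$, and the segment from $p_0$ to $p=p_0+tn$ lies in $Q$, then
\begin{align}
|Z_p(x)|&\ge|Z_{p_0}(x)-tn|, \label{eq:dist}\\
n\cdot Z_p(x)&\le n\cdot Z_{p_0}(x)-t. \label{eq:lead}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix a small $\zeta>0$. A sufficiently long shortest path $\gamma$ has integer parameters $i\ne j$, at least one away from its ends, at which both positions and tangents differ by at most $\zeta$. By Lemma~\ref{lm:curvature}, the normal line at $\gamma(i)$ contains a point $\gamma(j')$ with $|j'-j|\le2\zeta$. The segment from $\gamma(i)$ to $\gamma(j')$ has length at most $3\zeta$. If it came within distance less than one of some $w\in X$, then by Lemma~\ref{lm:normal} with $s^2=3\zeta$ the distance to $w$ would be monotone along it. This is impossible, as both ends are in $F$. So the segment is a shortcut, a contradiction. Hence $D<\infty$, and $Q$ is closed by the Arzel\`a--Ascoli theorem.

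Take a loop in $Q$ and add the bounded components of its complement. The result lies in $F$, because $\mathbb{R}^2\setminus F$ is connected and unbounded. It lies in $Q$, because each added point is joined to the loop by a segment. It is a locally connected continuum that does not separate the plane, so it is contractible \cite{BORSUK}. Thus $Q$ is simply connected, and therefore CAT(0).

Let $c_x$ be the shortest path from $p$ to $x$, parametrized on $[0,1]$. The quotients $(c_x(\tau)-p)/\tau$ are continuous in $(p,x)$ by convexity. By Lemma~\ref{lm:curvature}, they converge uniformly to $Z_p(x)$ as $\tau\to0$. This proves continuity. Convexity also gives $|c_x(\tau)-c_y(\tau)|\le\tau d(x,y)$, which yields \eqref{eq:lip}.

Since $Z_{p_0}(p)=tn$, inequality \eqref{eq:dist} is a case of \eqref{eq:lip}. Symmetrically, $|Z_{p_0}(x)|\ge|Z_p(x)+tn|$. Squaring and adding these two inequalities gives \eqref{eq:lead}.
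\end{IEEEproof}

\subsection{Notion of alignment}

Write $h=d(p,e)$ and $g=Z_p(e)/h$. By Lemma~\ref{lm:turns}, it is enough to bound how long $h\ge3/2$ can hold in the simultaneous game. \emph{Until the end of Section~\ref{sec:capture} we assume $h\ge3/2$.}

The DDR steers by a continuous unit vector field $u$, chosen below. Its \emph{tilt} is the angle between its heading and the line perpendicular to $u(p)$. The \emph{offset} is the distance from $Z_p(e)$ to the ray $\{\lambda u(p):\lambda\ge0\}$. We call the DDR \emph{aligned} when the following invariants hold. It will restore them at the end of each round of its strategy.

\begin{invariant}
\label{inv1}
The evader lies in the direction of the field: $g=u(p)$.
\end{invariant}

\begin{invariant}
\label{inv2}
The tilt is at most $0.1$.
\end{invariant}

\subsection{Notions of progress}

Fix $s_0=10^{-7}$ and $\delta=s_0^2$. We make no attempt to optimize constants.

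\begin{definition}[Guide]
A \emph{guide} consists of the field $u$ and a progress function $\rho\ge0$, both defined on a subset of $Q$, together with a constant $\kappa>0$ and numbers $r(p)\ge1$ for $\rho(p)>0$, such that:
\begin{itemize}
\item[G1.] If $\rho(p)>0$, $w\in X$ and $|w-p|=1$, then $(w-p)\cdot u(p)\ge0$.
\item[G2.] Let $\rho(p_0)>0$, and let $n$ be a unit vector with $n\cdot u(p_0)=\eps\in(0,1/200]$. If the segment from $p_0$ to $p=p_0+tn$, $t\ge0$, lies in $Q$, then
\[
n\cdot u(p)>t/r(p_0),\qquad \rho(p)\ge\rho(p_0)+\kappa\eps t .
\]
\item[G3.] Let $Z_p(x)=\lambda u(p)$ with $\lambda\ge3/2$, and let $p'$ be at distance $\delta^2$ from $p$ along the shortest path to $x$. Then $\rho(p')\ge\rho(p)+\kappa\delta^2$, the angle between $u(p)$ and $u(p')$ is at most $\delta$, and $Z_{p'}(x)$ is within $\delta$ of the ray spanned by $u(p')$.
\end{itemize}
\end{definition}

The \emph{radial guide} with center $o\in Q$ is given on $Q\setminus\{o\}$ by $\rho(p)=d(o,p)$ and $u(p)=-Z_p(o)/\rho(p)$.

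\begin{lemma}
\label{lm:radial}
The radial guide satisfies G1--G3 with $\kappa=1$ and $r=D$. In the situation of G3, $p$ lies on the shortest path from $o$ to $x$.
\end{lemma}
\begin{IEEEproof}
G1 holds because a path in $Q$ leaves $p$ in direction $-u(p)$. For G2, apply \eqref{eq:lead} and \eqref{eq:dist} with $x=o$. They give $\rho(p)\,n\cdot u(p)\ge\eps\rho(p_0)+t$ and $\rho(p)\ge|\rho(p_0)u(p_0)+tn|\ge\rho(p_0)+\eps t$.

In G3, \eqref{eq:lip} gives $d(o,x)\ge\rho(p)+\lambda$. So $p$ and $p'$ lie on the shortest path from $o$ to $x$, and $u(p),u(p')$ are its tangents. The claims follow from Lemma~\ref{lm:curvature}.
\end{IEEEproof}

For elongated convex sets we need a flatter guide. Let $Q$ be convex, with a longest chord $[c_1,c_2]$ on the $x$-axis. Every point of $Q$ projects perpendicularly onto this chord. Suppose that the largest $y$-coordinate in $Q$ is $b\ge3/2$, and choose the origin so that $(0,b)\in Q$. Then $b\le D$ and $bD\le2A$. The \emph{parabolic guide} is defined on $Q\cap\{y\ge0\}$ by
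\[
f=2-\frac{x^2}{D^2},\quad \rho=\frac yf,\quad U=\Big(\frac{2\rho x}{D^2},\,1\Big),\quad u=\frac U{|U|}.
\]
Note that $1\le f\le2$, $\rho\le b$, $U=f\nabla\rho$ and $1\le|U|\le\sqrt5$.

\begin{lemma}
\label{lm:parabolic}
The parabolic guide satisfies G1--G3 with $\kappa=1/4$ and $r(p)=18D^2/\rho(p)$.
\end{lemma}
\begin{IEEEproof}
If $p=(x,y)\in Q$ and $y>0$, then $Q$ contains $(x,0)$ and $(0,y)$. The vector $-U$ is a nonnegative combination of the directions from $p$ to these points. This gives G1.

Move from $p_0$ at unit speed in a direction $n=(n_x,n_y)$ with $n\cdot u(p_0)=\eps>0$. Put $P=f\,n\cdot U=f^2\dot\rho$. Differentiation gives $\dot P=2f\rho\,n_x^2/D^2$. Since $P(0)\ge\eps$ and $\rho(p_0)\ge0$, neither $P$ nor $\rho$ decreases, and
\begin{equation}
\label{eq:P}
P\ge\eps+2\rho(p_0)n_x^2t/D^2,\qquad \dot\rho\ge\eps/4 .
\end{equation}
If $\eps\le1/200$, then $|n_x|\ge\sqrt{(1-\eps^2)/5}-\eps$, so $n_x^2\ge1/6$. As $n\cdot u\ge P/6$, this proves G2.

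For G3, \eqref{eq:P} with $\eps=1$ gives the bound on $\rho(p')$. The gradient of $2\rho x/D^2$ has length at most $(2\sqrt5+2)/D$. Since $|U|\ge1$, it follows that $|u(p')-u(p)|\le7\delta^2/D$. Finally, $Z_{p'}(x)=(\lambda-\delta^2)u(p)$ with $\lambda\le D$, which gives the remaining claims.
\end{IEEEproof}

\section{THE CAPTURE STRATEGY}
\label{sec:capture}

The DDR first chooses a guide and becomes aligned (Lemma~\ref{lm:initial}). It then plays in rounds. In each round it advances a fixed distance toward the evader, which may break the invariants, and then restores them by a single straight drive. Lemmas~\ref{lm:free}--\ref{lm:throat} analyze the drive, and Lemmas~\ref{lm:zigzag} and~\ref{lm:blocked} analyze the advance. Theorems~\ref{tm:simple} and~\ref{tm:convex} add up the progress.

\subsection{Establishing and restoring the invariants}

\begin{definition}[Chase]
Let $0<\eps\le1/200$ and $\phi=\arcsin\eps<0.006$. A \emph{chase with slope $\eps$} starts with zero tilt at a point $p_0$ with $\rho(p_0)>0$. Put $u_0=u(p_0)$. Let $n$ be the unit vector with $n\cdot u_0=\eps$ that lies on the same side of $u_0$ as $g$. The DDR rotates by $\phi$ to become parallel to $n$, and then \emph{drives} in direction $n$ at unit speed. The chase ends at the first instant when $g=u(p)$.
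\end{definition}

If a chase ends before the drive starts, the DDR is aligned, so we need only consider the other case. In all our chases, $g$ stays within angle $0.09$ of $u_0$ until the drive starts. It is therefore still on the side of $n$ at that moment.

During the drive we use a local frame with $n=(1,0)$ and $u_0=(\sin\phi,\cos\phi)$. We measure time $t$ from the start of the drive and write
\[
u(p)=(\sin\theta,\cos\theta),\qquad g=(\sin\chi,\cos\chi),
\]
with $\theta,\chi$ continuous and $\theta(0)=\phi<\chi(0)<0.1$. By G2, we have $0<\theta<\chi$ until the chase ends. At its end, the tilt is $\theta=\chi$.

\begin{lemma}
\label{lm:free}
The boundary does not obstruct a drive as long as $\chi<\pi/2$. Hence a drive in which $\chi$ never exceeds $0.1$ ends, after length at most $D$, with the DDR aligned.
\end{lemma}
\begin{IEEEproof}
Suppose $0<\theta<\chi<\pi/2$. We have
\[
\sin(\chi-\theta)\,n=\cos\theta\;g-\cos\chi\;u(p).
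\]
Let $w\in X$ and $|w-p|=1$. Then $(w-p)\cdot g\le0$, since a path in $Q$ leaves $p$ in direction $g$. Also $(w-p)\cdot u(p)\ge0$ by G1. The two products are not both zero, because $g$ and $u(p)$ are linearly independent. Therefore $(w-p)\cdot n<0$.

By compactness, there is $\zeta>0$ such that $(w-p)\cdot n<0$ for all $w\in X$ with $|w-p|\le1+\zeta$. So the DDR can drive a further distance $\zeta$. The second claim follows because $Q$ is closed and contains no segment longer than $D$.
\end{IEEEproof}

The next lemma is the source of the exponent.

\begin{lemma}
\label{lm:chase}
Suppose a chase starts with offset at most $0.11$. Let $h_0$ be the value of $h$ when the drive starts, and let $r=r(p_0)$. If
\[
\eps h_0\le0.02\qquad\text{or}\qquad \eps\le r^{-1/3}/200,
\]
then the chase ends with the DDR aligned.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:lip}, the offset is at most $0.12$ until the drive starts. As $h\ge3/2$, the angle between $g$ and $u_0$ is then at most $\arcsin0.08$. Let $e_0$ be the evader's position at $t=0$, and put
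\[
L=n\cdot Z_{p_0}(e_0)\le\eps h_0+0.12 .
\]
At time $t$, let $z=Z_p(e)$ and $z_0=Z_p(e_0)$. By \eqref{eq:lip} and \eqref{eq:lead},
\begin{equation}
\label{eq:two}
|z-z_0|\le t,\qquad n\cdot z_0\le L-t .
\end{equation}
Consequently,
\begin{equation}
\label{eq:chi}
h\sin\chi=n\cdot z\le L .
\end{equation}

\emph{Case 1: $\eps h_0\le0.02$.} By \eqref{eq:chi}, $\sin\chi\le0.14/1.5<\sin0.1$. By continuity $\chi<0.1$ throughout, and Lemma~\ref{lm:free} applies.

\emph{Case 2: $\eps h_0>0.02$.} Now $L\le7\eps h_0$ and $r\eps^3\le200^{-3}$. Consider an initial part of the drive on which $h\ge h_0/2$. On it, \eqref{eq:chi} gives $\sin\chi\le14\eps\le0.07$, so $\chi<0.1$. By G2, $t\le r\sin\theta\le14r\eps$. Using $1<50\eps h_0$, we get
\begin{equation}
\label{eq:small}
2tL\le196\,r\eps^2h_0\le9800\,r\eps^3h_0^2\le h_0^2/100 .
\end{equation}
Since $n\cdot z\ge0$, \eqref{eq:two} gives $n\cdot(z-z_0)\ge t-L$ and $n\cdot z_0\ge-t$. By \eqref{eq:dist}, $|z_0|^2\ge h_0^2-2tL+t^2$. Therefore
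\begin{align*}
|z-z_0-tn|^2&\le t^2-2t(t-L)+t^2=2tL,\\
|z_0+tn|^2&\ge|z_0|^2-t^2\ge h_0^2-2tL .
\end{align*}
By \eqref{eq:small} and the triangle inequality, $h=|z|\ge0.8\,h_0$. So $h$ can never fall to $h_0/2$. Hence $\chi<0.1$ on the whole drive, and Lemma~\ref{lm:free} applies.
\end{IEEEproof}

In a narrow passage, the walls take the place of the bound on the offset.

\begin{definition}[Throat]
Let $0<s\le10^{-3}$. A point $q\in Q$ is an \emph{$s$-throat} with unit normal $m$ if there are $w_+,w_-\in X$ with $|w_\pm-q|\le1+s^2$ and $|w_\pm-(q\pm m)|\le4s$.
\end{definition}

\begin{lemma}
\label{lm:throat}
Let $q$ be an $s$-throat with normal $m$.
\begin{itemize}
\item[(a)] If $|p-q|\le4s^2$ and $d(p,x)\ge3s$, then $Z_p(x)$ is within angle $15s$ of $m^\perp$ or of $-m^\perp$.
\item[(b)] For a radial guide, a chase that starts with $|p_0-q|\le s^2$, $\rho(p_0)\ge3s$ and $g\cdot u_0>0$ ends with the DDR aligned.
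\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) Let $a$ be the unit direction of $Z_p(x)$. Since $|w_\pm-p|\le1+(3s)^2$, Lemma~\ref{lm:normal} gives $a\cdot(w_\pm-p)\le9s$. Hence $|a\cdot m|\le9s+4s+4s^2\le\sin15s$.

(b) By (a), $u_0$ and $g$ are initially within angle $15s$ of the same one of $\pm m^\perp$. By continuity, this persists during the rotation and for $t\le3s^2$. So $\chi\le\phi+30s<0.1$ for these $t$, and the drive is not obstructed.

The vector $n$ is within angle $\phi+15s$ of one of $\pm m$, say $m$. Then $n\cdot(w_+-p_0)\ge0.9$, and
\[
|p_0+3s^2n-w_+|^2\le(1+2s^2)^2-5.4s^2+9s^4<1 .
\]
Thus $p_0+3s^2n\notin Q$, and the chase must end before $t=3s^2$.
\end{IEEEproof}

\begin{lemma}
\label{lm:initial}
In time $O(D)$, the DDR can become aligned for some radial guide, with $\rho(p)\ge3s_0$. If $Q$ is convex, it can instead become aligned for a parabolic guide in time $O(D)$.
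\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lm:curvature}, the DDR can reach any position and heading in time $2D+\pi$.

If $Q$ is convex, the DDR drives along a longest chord from one end to the other. At some instant it is at the perpendicular projection of $e$. Choose the $y$-axis to point toward $e$. Then $b\ge3/2$, $g=u(p)=(0,1)$, and the tilt is zero.

In general, take a shortest path of length $3/2$, with midpoint $q$ and unit normal $m$ at $q$. Let $K_\pm$ be the convex hull of $q$ and the closed disk of radius $3s_0$ centered at $q\pm6s_0m$.

Suppose one of $K_\pm$ lies in $F$. The DDR goes to the center of the corresponding disk and rotates in place. By \eqref{eq:lip}, $g$ turns at rate at most $2/3$. So within time $3\pi$ the heading is perpendicular to $g$. At that instant we choose $o=p-3s_0g$, and the DDR is aligned.

Otherwise there are $y_\pm\in K_\pm$ and $w_\pm\in X$ with $|y_\pm-w_\pm|<1$. Put $s=10^{-3}$. Then $|w_\pm-q|\le1+9s_0\le1+s^2$. By Lemma~\ref{lm:normal}, each $w_\pm$ is within $4s$ of $q+m$ or $q-m$. Since $y_\pm$ is closer to $w_\pm$ than $q$ is, $(y_\pm-q)\cdot(w_\pm-q)>0$. As $y_\pm-q$ is within angle $\pi/6$ of $\pm m$, the point $w_\pm$ must be near $q\pm m$. Thus $q$ is an $s$-throat.

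The DDR goes to $q$ and takes the heading $m$. By Lemma~\ref{lm:throat}(a), one of the two ends of the path can be chosen as $o$ so that $g\cdot u(q)>0$. Then $\rho(q)=3/4$, and a chase aligns the DDR by Lemma~\ref{lm:throat}(b).
\end{IEEEproof}

\subsection{Making progress}

Suppose the DDR is aligned at $q$ and the evader is at $e^*$. Let $q'$ be the point at distance $\delta^2$ from $q$ along the shortest path to $e^*$. Put $m=u(q)^\perp$ and $x_\pm=q\pm\delta m$. We say that \emph{a zig-zag is available} if, for one of the two signs, both segments $[q,x_\pm]$ and $[x_\pm,q']$ lie in $Q$.

\begin{lemma}
\label{lm:zigzag}
If a zig-zag is available, the DDR can reach $q'$ in time at most $0.11$, with zero tilt and offset at most $0.11$. For the parabolic guide, a zig-zag is always available.
\end{lemma}
\begin{IEEEproof}
The DDR removes its tilt, in time at most $0.1$, and drives to $x_\pm$, in time $\delta$. It rotates by at most $\arcsin\delta\le2\delta$ and reverses to $q'$, a distance of at most $2\delta$. By G3, a rotation of at most $3\delta$ makes the tilt zero. The total time is at most $0.1+8\delta$, and this also bounds $d(e,e^*)$. By G3 and \eqref{eq:lip}, the offset is at most $0.1+9\delta$.

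For the parabolic guide, consider the line through $q$ in direction $m$. It is tangent to the graph $y=\rho(q)f(x)$, which is concave and nonnegative over the chord. So $c_1$ and $c_2$ lie on or below the line, while $e^*$ lies above it at distance at least $3/2$. The triangle $c_1e^*c_2$ lies in $Q$. Its angle at $e^*$ is at least $\pi/3$, because $[c_1,c_2]$ is a longest side. The line meets the other two sides at distance at least $3/2$ from $e^*$, so it meets $Q$ in a segment of length at least $3/2$. Hence one of $x_\pm$ is in $Q$, and convexity gives the claim.
\end{IEEEproof}

\begin{lemma}
\label{lm:blocked}
Suppose the guide is radial, $\rho(q)\ge3s_0$, and no zig-zag is available. Then the DDR can reach $q'$ with zero tilt in time at most $4$, and a chase started there ends with the DDR aligned.
\end{lemma}
\begin{IEEEproof}
For each sign, there are $q_\pm\in\{q,q'\}$, $y_\pm\in[q_\pm,x_\pm]$ and $w_\pm\in X$ with $|y_\pm-w_\pm|<1$. Thus $|w_\pm-q|\le1+\delta=1+s_0^2$. By Lemma~\ref{lm:radial}, $q$ is on the shortest path from $o$ to $e^*$. So by Lemma~\ref{lm:normal}, each $w_\pm$ is within $4s_0$ of $q+m$ or $q-m$. Moreover, $(y_\pm-q_\pm)\cdot(w_\pm-q_\pm)>0$, and $y_\pm-q_\pm$ is within angle $2\delta$ of $\pm m$. Hence $w_\pm$ is near $q\pm m$, and $q$ is an $s_0$-throat.

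The DDR turns to $u(q)$, follows the shortest path to $q'$, and turns to zero tilt. This takes time at most $\pi+2\delta^2$. It stays within $\delta^2$ of $q$, so by Lemma~\ref{lm:throat}(a) and continuity, $g$ stays within angle $15s_0$ of $u(q)$. By G3, $g\cdot u(q')>0$ and $\rho(q')\ge3s_0$. Lemma~\ref{lm:throat}(b) now applies.
\end{IEEEproof}

A \emph{round} consists of the move from $q$ to $q'$ given by Lemma~\ref{lm:zigzag} or~\ref{lm:blocked}, followed by a chase. If the chase has slope $\eps$ and its drive has length $t$, then the round takes time at most $5+t$. By G2 and G3, it increases $\rho$ by at least
\begin{equation}
\label{eq:progress}
\kappa\,(\delta^2+\eps t).
\end{equation}

\subsection{Capturing the evader}

We now bound the total time. The constants in both theorems are absolute, and the initial configuration is arbitrary.

\begin{theorem}
\label{tm:simple}
In any environment bounded by a Jordan curve, with both players in the same playing space $Q$, the DDR captures the evader within $200\,D^{4/3}+O(D)$ steps.
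\end{theorem}
\begin{IEEEproof}
The DDR aligns itself for a radial guide by Lemma~\ref{lm:initial}. It then plays rounds with slope $\eps=D^{-1/3}/200$. As long as $h\ge3/2$, each round ends with the DDR aligned, either by Lemmas~\ref{lm:zigzag} and~\ref{lm:chase} or by Lemma~\ref{lm:blocked}.

Since $\rho\le D$, \eqref{eq:progress} shows that at most $D/\delta^2+1$ rounds are started, and that the drives have total length at most $D/\eps$. So $h\ge3/2$ fails within time $200D^{4/3}+O(D)$. As $|p-e|\le h$, Lemma~\ref{lm:turns} completes the proof.
\end{IEEEproof}

\begin{theorem}
\label{tm:convex}
If $Q$ is convex, with diameter $D$ and area $A$, the DDR captures the evader within $O(D+A^{2/3})$ steps.
\end{theorem}
\begin{IEEEproof}
The DDR aligns itself for a parabolic guide and plays rounds. For a chase that starts at $p_0$, it uses the slope
\[
\eps=\frac1{200}\max\Big\{\frac1b,\ \Big(\frac{\rho(p_0)}{18D^2}\Big)^{1/3}\Big\}\le\frac1{200}.
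\]
By Lemma~\ref{lm:zigzag}, the chase starts with offset at most $0.11$, so the drive starts with offset at most $0.12$. The $y$-component of $u$ is at least $1/\sqrt5$, and hence $h_0\le\sqrt5(b+0.12)+0.12\le3b$. Whichever term attains the maximum, one hypothesis of Lemma~\ref{lm:chase} holds. Thus every round ends with the DDR aligned.

Since $\rho\le b\le D$, there are $O(D)$ rounds. It remains to bound the total length of the drives. Consider the drives for which $\rho(p_0)$ lies in a given interval of length $\lambda$, and let $\eps_*$ be a lower bound on their slopes. By \eqref{eq:progress}, all but the last of them have total length at most $4\lambda/\eps_*$. The last has length at most $D$.

For the interval $(0,D/b]$, take $\eps_*=1/(200b)$. The total is at most $801D$. If $b^2\le D$, this accounts for all drives.

Otherwise, cover the remaining values by the intervals $(\lambda,2\lambda]$ with $\lambda=2^jD/b<b$ and $j\ge0$. Each contributes $O((\lambda D)^{2/3})+D$. Their sum is
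\[
O\big((bD)^{2/3}\big)+D\lceil\log_2(b^2/D)\rceil=O\big((bD)^{2/3}\big),
\]
because $D(b^2/D)^{1/3}=(bD)^{2/3}$. The result follows from $bD\le2A$ and Lemma~\ref{lm:turns}.
\end{IEEEproof}

\section{THE EVASION STRATEGY}

In this section we show that Theorem~\ref{tm:convex} is optimal in each convex environment. We work directly in the game with turns, and we let the DDR move anywhere in the plane. The evader alternates between gaining distance and making a long straight run. Lemmas~\ref{lm:flee}--\ref{lm:cycle} describe these motions without regard to the boundary. Theorem~\ref{tm:lower} shows how long they can be continued inside $Q$.

A step that starts with $|e-p|\ge5$ cannot contain a capture, so we only track distances between steps. Put $N=\lceil16^5/R^4\rceil$.

\subsection{Gaining distance}

\begin{definition}[Fleeing]
The evader \emph{flees} from a DDR if, in each turn, it moves one unit directly away from the farther of the two wheels.
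\end{definition}

\begin{lemma}
\label{lm:flee}
While the evader flees, $|e-p|$ is never more than one below its initial value at the end of a step. After $N$ steps, $|e-p|\ge15$.
\end{lemma}
\begin{IEEEproof}
Let $n$ be the unit heading vector. The wheels are at $p\pm Rn^\perp$. Their velocities are $(v\mp R\omega)n$, which have length at most one by \eqref{eq:model}. Let $V\ge R$ be the distance from $e$ to the farther wheel at the start of a step, and let $\nu$ be the unit vector from that wheel to $e$. Then $V-1\le|e-p|\le V$, and
\[
|\nu\cdot n^\perp|=\big(|(e-p)\cdot n^\perp|+R\big)/V\ge R/V .
\]
During the first $R^2/(2V)$ time units of the DDR's turn, its heading changes by at most $R/(2V)$. In that period $|\nu\cdot n^\perp|\ge R/(2V)$, so $|\nu\cdot n|\le1-R^2/(8V^2)$. Over the whole turn, the wheel therefore moves at most $1-R^4/(16V^3)$ in direction $\nu$, while the evader has moved one unit. So each step increases $V$ by at least $R^4/(16V^3)$, and $V\ge16$ after $N$ steps.
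\end{IEEEproof}

Fleeing gains distance very slowly when the DDR is far away. To gain at a constant rate, the evader flees from a nearby imaginary copy of the DDR.

\begin{lemma}
\label{lm:gain}
Fix a unit vector $a$ and an integer $H\ge1$, and write $e-p=\xi a+\eta a^\perp$. If $|e-p|\ge6$, then within $(H+1)N$ steps the evader can reach, without capture, a state with $|\xi|\ge6$ or $|\eta|\ge H$.
\end{lemma}
\begin{IEEEproof}
The evader stops as soon as $|\xi|\ge6$ at the end of a step, so suppose that this has not happened. It first flees from the DDR for $N$ steps. This is safe by Lemma~\ref{lm:flee}, and afterwards $|\eta|\ge\sqrt{15^2-6^2}>13$. By symmetry, assume $\eta>13$.

Let $\eta_0$ be the current value of $\eta$. The evader now flees for $N$ steps from the copy of the DDR translated by the fixed vector $(\eta_0-11)a^\perp$. The copy also obeys \eqref{eq:model}. Relative to it, the evader has coordinates $(\xi,\tilde\eta)$, where $\tilde\eta=\eta-\eta_0+11$ starts at $11$.

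By Lemma~\ref{lm:flee}, $\xi^2+\tilde\eta^2\ge10^2$ after each step, so $|\tilde\eta|>8$. Since $\tilde\eta$ changes by at most two per step, it stays positive. Hence $\eta\ge\tilde\eta>8$, and there is no capture. After the $N$ steps, $\tilde\eta>13$, so $\eta>\eta_0+2$. Repeating this at most $H$ times gives $\eta\ge H$.
\end{IEEEproof}

\subsection{Delaying capture}

\begin{lemma}
\label{lm:cycle}
Fix a unit vector $a$ and an integer $M\ge1$. From any state with $|e-p|\ge6$, the evader can play a \emph{cycle} of at least $M^2$ steps that avoids capture and ends with $|e-p|\ge6$. Throughout the cycle, its displacement has the form $ja+\Delta$ with $|j|\le M^2$ and $|\Delta|\le8MN$.
\end{lemma}
\begin{IEEEproof}
The evader applies Lemma~\ref{lm:gain} with $H=7M$, which takes at most $8MN$ steps. It then runs for $M^2$ steps in direction $a$ if $\xi\ge0$, and in direction $-a$ otherwise. Let $\xi,\eta$ be the values at the start of the run. After $j$ steps of the run,
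\[
|e-p|\ge\sqrt{(|\xi|+j)^2+\eta^2}-j .
\]
This is at least $6$ if $|\xi|\ge6$. It is also at least $6$ if $|\eta|\ge7M$, since then $\eta^2\ge12j+36$.
\end{IEEEproof}

\begin{theorem}
\label{tm:lower}
For each $R\in(0,1]$ there is $c_R>0$ with the following property. In every convex $Q$ with $D\ge3$, there are initial positions from which the evader avoids capture for at least $c_R(D+A^{2/3})$ steps, whatever the DDR does.
\end{theorem}
\begin{IEEEproof}
If the players start at the ends of a longest chord and the evader stands still, capture takes at least $D-2\ge D/3$ steps. It remains to obtain a bound of order $A^{2/3}$ when $A>0$.

By John's theorem \cite{JOHN}, $Q$ contains an ellipse of area at least $A/4$. Choose coordinates in which this ellipse is $\{\Phi\le1\}$, where
\[
\Phi(x,y)=x^2/\alpha^2+y^2/\beta^2,\qquad \alpha\ge\beta .
\]
Put $S=(\alpha\beta)^{1/3}$, so that $S^2\ge(A/4\pi)^{2/3}$. If $S^2<18N\alpha$, then $A^{2/3}=O(ND)$ and the first bound suffices. Assume therefore that $S^2\ge18N\alpha$. Then $\beta=S^3/\alpha\ge S$. Also $\alpha\ge6$, because $\alpha^{4/3}\ge S^2\ge18\alpha$.

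The evader starts at the origin, and the DDR at any point at distance at least $6$. The evader plays cycles, starting a new one as long as $\Phi(e)\le1/2$. For each cycle it chooses a unit vector $a$ with $a\cdot\nabla\Phi(e)=0$, and sets
\[
\ell=\Phi(a)^{-1/2}\in[\beta,\alpha],\qquad M=\lfloor\ell/S\rfloor\ge1 .
\]
Thus $MS\le\ell\le2MS$. If $e=(x,y)\ne0$, then $a$ is parallel to $(-y/\beta^2,x/\alpha^2)$, and substitution gives
\[
|\nabla\Phi(e)|=2\ell\sqrt{\Phi(e)}/(\alpha\beta)\le2\ell/S^3 .
\]
This holds for $e=0$ as well. By Lemma~\ref{lm:cycle}, at any moment of the cycle $\Phi$ has increased by at most
\begin{align*}
\nabla\Phi(e)\cdot\Delta&+2\Phi(ja)+2\Phi(\Delta)\\
&\le\frac{16MN\ell}{S^3}+\frac{2M^4}{\ell^2}+\frac{128M^2N^2}{\beta^2}\le\frac{162N^2M^2}{S^2}.
\end{align*}
Since $M\le\alpha/S$ and $S^2\ge18N\alpha$, this is at most $1/2$. So every cycle stays inside the ellipse.

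The evader stops playing cycles only after $\Phi(e)$ has grown from $0$ to more than $1/2$. By then, the values $M^2$ of its cycles sum to at least $S^2/(324N^2)$. It has survived at least that many steps.
\end{IEEEproof}

\begin{corollary}
Fix $R\in(0,1]$. Every convex environment with $D\ge3$ has capture time $\Theta(D+A^{2/3})$. In particular, disks and squares have capture time $\Theta(D^{4/3})$, so the exponent in Theorem~\ref{tm:simple} is optimal.
\end{corollary}

\section{CONCLUSIONS AND FUTURE WORK}

We determined, up to a factor depending only on the wheel separation, the worst-case time that a DDR needs to capture an equally fast evader in any convex environment. We also showed that the DDR wins in every environment bounded by a Jordan curve, and that in terms of the diameter such environments are no harder than a disk, up to a constant factor.

Our bounds are asymptotic. The small value of $\delta$ makes the constant in the $O(D)$ terms very large, and a practical implementation would need a more careful choice. The dependence of the capture time on $R$ as $R\to0$ is also open, as is a formula for the capture time of an individual nonconvex environment. Finally, it would be interesting to know how many DDRs are needed, and how long they take, in environments with holes.

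\end{document}
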